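# Overlapping Clusters Capture Every Graph: A (1+ε) Spectral Counterpart of Räcke's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Räcke's theorem summarizes the cuts of a graph, up to a polylogarithmic factor, by one hierarchy of non-overlapping clusters. We show that overlapping clusters with graded memberships summarize the whole Laplacian, to any desired accuracy. Every connected graph with polynomially bounded weights has an overlapping clustering, with $\mathrm{poly}(\varepsilon^{-1}\log n)$ memberships per vertex on average, that determines the cost of every electrical flow within a factor $1\pm\varepsilon$. It therefore also approximates every cut and the capacity of every overlapping partition. Equivalently, the Laplacian pseudoinverse has a $(1\pm\varepsilon)$ spectral approximation $ZZ^\top$ with a single sparse, nonnegative factor $Z$. The construction takes polynomial time, and a version with polylogarithmic distortion takes nearly-linear time. Sparse clusterings with 0/1 memberships, or with supports that do not cross, can be forced to have polynomial distortion.

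## 1. Introduction

Communities in real networks overlap. Motivated by this, Ameranis et al. (2022) studied *overlapping partitions* $[S,T]$, where $S\cup T=V$. The boundary of such a partition consists of the shared vertices $\delta_V=S\cap T$ and the edges $\delta_E$ between $S\setminus T$ and $T\setminus S$. They give algorithms that find one good overlapping partition, and they obtain multi-way clusterings by recursion.

The non-overlapping theory offers a much stronger multi-way guarantee. Räcke (2002) showed that a single hierarchical clustering accounts for *all* cuts of a graph, up to a polylogarithmic factor. This suggests the following question.

> **Question 1.** *Does every graph have one overlapping clustering that (i) places a typical vertex in few clusters, (ii) accounts for the boundary cost of every overlapping partition, and (iii) can be found efficiently?*

We answer it affirmatively when membership may fade gradually across the overlap. Throughout, $G=(V,E,w)$ is connected, has $n\ge2$ vertices and Laplacian $L$, and has integer weights in $[1,W]$. Define
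$$\mathcal E(f)=\sum_{uv\in E}w_{uv}(f(u)-f(v))^2,\qquad \mathrm{cap}[S,T]=\min\{\mathcal E(f): f|_{S\setminus T}=1,\ f|_{T\setminus S}=0\}.$$
For a non-overlapping partition, the capacity is the cut weight. In general, setting $f=1/2$ on the overlap shows that
$$w(\delta_E)\le \mathrm{cap}[S,T]\le w(\delta_E)+\tfrac14\deg(\delta_V).$$
So capacity is a hybrid boundary cost: cut edges are paid in full, and a wide overlap is cheap.

**An overlapping Räcke theorem.** Our main result (Theorem 2) is a clustering of nearly-linear size that recovers $\mathcal E(f)$ within $1\pm O(\varepsilon)$ for all $f$ simultaneously. In matrix terms it does for $L^+$ what spectral sparsification does for $L$. One consequence is that any Laplacian system can be solved to accuracy $\varepsilon$ by *two* sparse matrix-vector products, after preprocessing.

**Algorithm design.** Our clusters come from random walks that stop at vertex-dependent rates. There are two main **technical contributions**:

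- an *adaptive schedule* for the rates, which balances the number of clusters at each level against the size of the regions that the walk cannot yet resolve;
- an *unbiased sampling scheme* that makes these clusters sparse while preserving their energy, analyzed through an entropy inequality valid on every graph.

## 2. Related work

**Cut hierarchies.** Räcke's hierarchy is the model for the congestion approximators used in fast flow algorithms (Sherman, 2013; Li et al., 2025). Trees approximate vertex cuts only within polynomial factors (Räcke et al., 2018). Shortcuts for vertex-capacitated flows lose subpolynomial factors (Haeupler et al., 2025). None of these structures approximates the Laplacian.

**Representations of the inverse.** Spectral sparsifiers (Spielman & Srivastava, 2011) and sparse Cholesky factors (Lee et al., 2015) approximate $L$ itself. For general graphs, the inverse has been approximated by products of polylogarithmically many sparse matrices (Peng & Spielman, 2014; Cheng et al., 2015). Random projections give a single small factor that works for each fixed demand, but not for all demands at once. Single sparse inverse factors have long been used as heuristic preconditioners (Kolotilina & Yeremin, 1993). Guarantees for multilevel factors are known for discretized elliptic equations (Bramble et al., 1990; Schäfer et al., 2021). We know of no earlier single factor of nearly-linear size for general graphs with constant distortion.

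We recall recent work that obtains a sparse approximator of electrical energy with *polylogarithmic* distortion from random-walk embeddings. We believe it is due to J. Li and T. Vaughn, but could not verify the reference. We therefore claim no priority for Theorem 4, or for measuring distance by comparing walk distributions. Our main claim is Theorem 2.

**Borrowed techniques.** Splitting an inverse into positive semidefinite scales is standard (Bauerschmidt, 2013). Lemma 6(b,c) adapts entropy arguments of Benjamini et al. (2015) and Schild et al. (2018). Lemma 10 combines the partitions of Miller et al. (2013) with partitions of unity as in Lee & Naor (2005). The recursion behind Theorem 4 follows the bottom-up pattern of Li et al. (2025).

## 3. Overlapping Clusterings as Graph Summaries

A *demand* is a vector $d\in\mathbb R^V$ with $d\perp\mathbf 1$. Its electrical routing cost is
$$\mathcal R(d)=d^\top L^+d=\max_f\ \big(2\langle d,f\rangle-\mathcal E(f)\big).$$

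**Definition 1.** An *overlapping clustering* $\mathcal C$ is a family of membership functions $\varphi_i:V\to[0,1]$ with weights $c_i>0$. Its *size* is $\sum_i|\mathrm{supp}\,\varphi_i|$. Let $Z$ be the matrix with columns $\sqrt{c_i}\,\varphi_i$, and define
$$\mathcal R_{\mathcal C}(d)=\sum_ic_i\langle d,\varphi_i\rangle^2=\|Z^\top d\|^2,\qquad \mathcal E_{\mathcal C}(f)=\min\{\|\alpha\|^2: f-Z\alpha\text{ is constant}\}.$$
The clustering has *distortion* $D$ if, after rescaling the weights, $\mathcal R/D\le\mathcal R_{\mathcal C}\le\mathcal R$ on all demands.

As in Räcke's theorem, $\mathcal R_{\mathcal C}$ sees only the net demand of each cluster. The quantity $\mathcal E_{\mathcal C}(f)$ is the cost of assembling $f$ from clusters.

**Lemma 1.** *If $a\mathcal R\le\mathcal R_{\mathcal C}\le b\mathcal R$ on demands, with $a>0$, then $\mathcal E/b\le\mathcal E_{\mathcal C}\le\mathcal E/a$.*

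*Proof.* Least-squares duality gives $\mathcal E_{\mathcal C}(f)=\max_{d\perp\mathbf 1}(2\langle d,f\rangle-\mathcal R_{\mathcal C}(d))$. The same formula relates $\mathcal E$ to $\mathcal R$. □

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $\Lambda=\log(nW/\varepsilon)$. There is an overlapping clustering $\mathcal C$ of size $O(n\,\varepsilon^{-7}\Lambda^{23})$ such that*
$$(1-\varepsilon)\,\mathcal R(d)\le\mathcal R_{\mathcal C}(d)\le(1+\varepsilon)\,\mathcal R(d)\qquad\text{for every demand }d.$$
*A randomized algorithm finds it with probability at least $1/2$ in time $\mathrm{poly}(n,\log W,1/\varepsilon)$.*

We have not optimized the exponents.

**Corollary 3.** *For this clustering:*

1. *Replacing $\mathcal E$ by $\mathcal E_{\mathcal C}$ changes the capacity of every overlapping partition by a factor in $[\frac1{1+\varepsilon},\frac1{1-\varepsilon}]$. The same holds for every eigenvalue of $L$ with respect to every positive vertex measure.*
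2. *For every demand $d$, we have $\mathcal E(ZZ^\top d-L^+d)\le\varepsilon^2\,\mathcal E(L^+d)$.*

*Proof.* Part 1 follows from Lemma 1 and the min-max principle. Part 2 holds because $L^{1/2}ZZ^\top L^{1/2}$ is within $\varepsilon$, in operator norm, of the projection onto $\mathbf 1^\perp$. □

With larger distortion, the construction becomes fast and the overlap is bounded at every vertex.

**Theorem 4.** *In time $|E|\cdot\mathrm{polylog}(nW)$ one can compute, with high probability, an overlapping clustering of distortion $O(\log^2(nW)\log^7n)$ in which every vertex has $O(\log(nW)\log^2n)$ memberships.*

## 4. Efficient Construction Algorithms

### 4.1. Stopped Random Walks

Let $K$ be a diagonal matrix of positive *stopping rates* $K(v)$, and write $K(S)=\sum_{v\in S}K(v)$. Set
$$\Gamma=(L+K)^{-1},\qquad P=\Gamma K.$$
The matrix $\Gamma$ is symmetric with positive entries, and $P\mathbf 1=\mathbf 1$. Row $P_v$ is the distribution of the vertex where a walk from $v$ stops. For vertices $u,v$ and edges $e=uv$, define
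$$\tau(u,v)=\|P_u-P_v\|_1,\qquad m_e=w_e\big\|\sqrt{P_u}-\sqrt{P_v}\big\|_2^2,\qquad m(v)=\sum_{e\ni v}m_e.$$
Since $P$ is invertible, $\tau$ is a metric and $m>0$. Inequalities between vectors are entrywise.

The next two lemmas collect what we need about these walks.

**Lemma 5.** *Increasing $K$ does not decrease any distance $\tau(u,v)$.*

**Lemma 6.** *The following hold for every $K$.*

*(a) $w_e\,\tau(u,v)^2\le4m_e$ for each edge $e=uv$.*

*(b) $\Gamma m\le(\ln n)\mathbf 1$.*

*(c) If $C\ne\emptyset$ and $h=P\mathbf 1_C$, then $\mathcal E(\sqrt h)\le\frac14K(C)\ln\frac{K(V)}{K(C)}$.*

*(d) If $\nu\ge0$ and $\Gamma\nu\le\mathbf 1$, then $\sum_{v,z}\nu(v)P(v,z)(f(v)-f(z))^2\le2\mathcal E(f)$ for all $f$.*

### 4.2. The Adaptive Schedule

As the rates grow from tiny to huge, $\Gamma$ moves from approximately $L^+$ (on demands) to approximately $0$. Each increment supplies one level of clusters. The order of the increments matters: we always raise the rates where the $\tau$-balls contain the most vertices. Set
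$$\delta=\frac\varepsilon5,\quad \kappa_-=\frac{\delta}{n^2},\quad \kappa_+=\frac{2nW}{\delta},\quad T_0=(\lceil\log_2n\rceil+1)\Big\lceil\log_{1+\delta}\frac{\kappa_+}{\kappa_-}\Big\rceil,\quad r=\frac1{8T_0}.$$
Then $T_0=O(\Lambda^2/\delta)$. Call $v$ *frozen* if $K(v)\ge\kappa_+$.

**Algorithm 1** (overlapping clustering). Start with $K=\kappa_-I$. While some vertex is unfrozen:

1. For each unfrozen $v$, let $n(v)=|\{u\in V:\tau(u,v)\le r\}|$. Let $N$ be the least power of two that is at least all these numbers.
2. Let $A$ be the set of unfrozen $v$ with $n(v)>N/2$.
3. Choose a maximal subset of $A$ with pairwise distances greater than $2r$. Partition $A$ into *cells* by assigning each vertex to a nearest chosen point.
4. For each cell $C$, let $y_C=P\mathbf 1_C/\sqrt{K(C)}$. Sample $\hat y_C$ as in Lemma 9, and append $\sqrt\delta\,\hat y_C$ to $Z$.
5. Multiply $K(v)$ by $1+\delta$ for every $v\in A$.

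**Lemma 7.** *The algorithm performs at most $T_0$ rounds. In each round, every set of $\tau$-diameter at most $r$ has at most $N$ vertices. There are at most $2n/N$ cells, each of diameter at most $4r$.*

### 4.3. Merging and Sampling

Let $I_A$ be the coordinate projection onto $A$. The first lemma says that one vector per cell suffices.

**Lemma 8.** *In each round, every demand $d$ satisfies*
$$0\le d^\top\Gamma KI_A\Gamma d-\sum_C\langle d,y_C\rangle^2\le8r\,\mathcal R(d).$$

The vectors $y_C$ have full support, and their small entries can matter collectively. We therefore cut them into smooth pieces and sample the pieces.

**Lemma 9.** *In each round one can sample, in polynomial time, nonnegative vectors $\hat y_C$ with expected total support $O(n\delta^{-6}\Lambda^{21})$. With probability at least $1-\frac1{4T_0}$, every demand $d$ satisfies*
$$\sum_C\langle d,\hat y_C-y_C\rangle^2\le\frac{\delta}{T_0}\,\mathcal R(d).$$

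Lemmas 5–9 are proved in Appendices A and B.

*Proof of Theorem 2.* Let $\Gamma_0,\dots,\Gamma_T$ be the successive matrices $\Gamma$. The nonzero eigenvalues of $L$ lie in $[n^{-2},2nW]$. Hence every demand satisfies
$$\frac{\mathcal R(d)}{1+\delta}\le d^\top\Gamma_0d\le\mathcal R(d),\qquad 0\le d^\top\Gamma_Td\le\frac{\|d\|^2}{\kappa_+}\le\delta\,\mathcal R(d).$$
Round $t$ adds $\Delta_t=\delta KI_A$ to $K$. The Woodbury identity gives
$$\Gamma_t-\Gamma_{t+1}=\Gamma_t\Delta_t^{1/2}\big(I+\Delta_t^{1/2}\Gamma_t\Delta_t^{1/2}\big)^{-1}\Delta_t^{1/2}\Gamma_t.$$
Since $\Gamma_t\preceq K^{-1}$, we have $0\preceq\Delta_t^{1/2}\Gamma_t\Delta_t^{1/2}\preceq\delta I$. Therefore
$$\Gamma_t-\Gamma_{t+1}\preceq\Gamma_t\Delta_t\Gamma_t\preceq(1+\delta)(\Gamma_t-\Gamma_{t+1}).$$
Summing over $t$, the quantity $\sum_td^\top\Gamma_t\Delta_t\Gamma_td$ lies between $(1-2\delta)\mathcal R(d)$ and $(1+\delta)\mathcal R(d)$.

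Let $Y$ have the columns $\sqrt\delta\,y_C$ from all rounds. By Lemma 8, merging loses at most $8r\delta T_0\,\mathcal R(d)=\delta\,\mathcal R(d)$ in total, so
$$(1-3\delta)\mathcal R(d)\le\|Y^\top d\|^2\le(1+\delta)\mathcal R(d).$$
By Lemma 9, with probability at least $3/4$ we have $\|(Z-Y)^\top d\|^2\le\delta^2\mathcal R(d)$ for all demands. The triangle inequality then gives
$$(1-5\delta)\mathcal R(d)\le\|Z^\top d\|^2\le(1+4\delta)\mathcal R(d).$$
By Markov's inequality, with probability at least $3/4$ the matrix $Z$ has $O(T_0\,n\delta^{-6}\Lambda^{21})$ nonzero entries. Dividing each nonzero column by its maximum gives the membership functions. □

### 4.4. The Nearly-Linear-Time Construction

For Theorem 4 we work from fine to coarse. We estimate $\tau$ on the edges with a few linear solves, and cover the graph by overlapping sets of small diameter. The energy of the estimated edge lengths then defines the stopping rates of the next level. By Lemma 6(b), the total rate halves at each level. Appendix C gives the algorithm and its proof.

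## 5. Necessity of Overlap, and Limitations

A classical hierarchy has 0/1 memberships and *laminar* supports, meaning that any two are nested or disjoint. Either restriction alone rules out Theorems 2 and 4.

**Proposition 1.** *Let $\mathcal C$ have size at most $sn$, where $s\ge1$, and distortion $D$.*

1. *On the unweighted path, if all memberships are $0$ or $1$, then $Ds=\Omega(n)$.*
2. *On the unweighted $\sqrt n\times\sqrt n$ grid, if the supports are laminar, then $Ds^2=\Omega(\sqrt n)$.*

The proof is in Appendix D.

Our results have three limitations. The construction in Theorem 2 takes polynomial rather than nearly-linear time. Its overlap is bounded on average rather than at each vertex. Finally, we price overlap by capacity, so we do not improve the approximation ratios for the objectives of Ameranis et al., which price it by volume.

## A. Stopped Walks and Partitions of Unity

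### A.1. Proof of Lemma 5

Let $K'\ge K$. The identity $\Gamma=\Gamma'+\Gamma'(K'-K)\Gamma$ gives $P=P'M$, where $M=(K')^{-1}\big(K+(K'-K)P\big)$. The matrix $M$ is stochastic, so multiplying by it contracts $\ell_1$ distances between rows. □

### A.2. Proof of Lemma 6

**(a)** By Cauchy–Schwarz, $\|p-q\|_1\le2\|\sqrt p-\sqrt q\|_2$ for distributions $p,q$.

**(b)** Row $v$ of the equation $(L+K)P=K$ reads
$$(\deg v+K(v))P_v=\sum_uw_{uv}P_u+K(v)\mathbf 1_v.$$
Let $H(v)\le\ln n$ be the entropy of $P_v$. The entropy of a mixture equals the average entropy of its components plus their average KL divergence from the mixture. Since $\mathbf 1_v$ has entropy zero and $\mathrm{KL}(p\|q)\ge\|\sqrt p-\sqrt q\|_2^2$,
$$((L+K)H)(v)\ge\sum_uw_{uv}\,\mathrm{KL}(P_u\|P_v)\ge m(v).$$
Applying the nonnegative matrix $\Gamma$ gives $\Gamma m\le H$.

**(c)** We have $0<h\le1$ and $Lh=K(\mathbf 1_C-h)$. Summing the latter gives $\sum_vK(v)h(v)=K(C)$. The inequality $4(\sqrt a-\sqrt b)^2\le(a-b)(\ln a-\ln b)$ and Jensen's inequality yield
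$$4\mathcal E(\sqrt h)\le\langle Lh,\ln h\rangle\le\sum_vK(v)h(v)\ln\frac1{h(v)}\le K(C)\ln\frac{K(V)}{K(C)}.$$

**(d)** Let $g=Pf$ and $x=f-g$. Then $Lg=Kx$, so
$$\mathcal E(f)=\mathcal E(g)+\mathcal E(x)+2x^\top Kx.$$
The sum to be bounded equals $\langle\nu,x^2\rangle+\langle\nu,\sigma\rangle$, where $\sigma=P(f^2)-g^2$.

The nonnegative matrix $\Gamma\,\mathrm{diag}(\nu)$ has row sums at most $1$. Hence $\mathrm{diag}(\nu)\preceq L+K$, and $\langle\nu,x^2\rangle\le\mathcal E(x)+x^\top Kx$.

Let $\gamma(v)=\sum_uw_{uv}(g(u)-g(v))^2$. From $L(g^2)=2g\,Lg-\gamma$ we get $(L+K)\sigma=Kx^2+\gamma$. Thus
$$\langle\nu,\sigma\rangle=\langle\Gamma\nu,Kx^2+\gamma\rangle\le x^\top Kx+2\mathcal E(g).$$
The two bounds add up to at most $2\mathcal E(f)$. □

### A.3. Partitions of unity

**Lemma 10.** *Let $\tau$ be a metric on $V$ and let $r>0$. There are sets $B$ of diameter at most $r$, with each vertex in at most $k=O(\log n)$ of them, and functions $\chi_B\ge0$ supported in $B$, such that*
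$$\sum_B\chi_B=\mathbf 1,\qquad\sum_B|\chi_B(u)-\chi_B(v)|\le O(\log^2n)\,\frac{\tau(u,v)}r.$$
*They can be found with high probability in polynomial time, and in nearly-linear time for a shortest-path metric on $G$.*

*Proof.* Give each vertex $x$ an independent exponential shift $s_x$ of rate $\omega=c\ln n/r$, for a large constant $c$. Assign $v$ to the $x$ minimizing $\tau(x,v)-s_x$. With high probability all shifts are at most $r/2$, so all parts have diameter at most $r$.

Let $r_0=\ln2/(2\omega)$. By memorylessness, the best value at $v$ beats the second best by more than $2r_0$ with probability at least $1/2$. In that case the ball of radius $r_0$ around $v$ lies in one part. Take $k=O(\log n)$ independent partitions, so that this happens at least once for every $v$.

For each part $B$, put $\psi_B(v)=\min\{1,\tau(v,V\setminus B)/r_0\}$. Then $\sum_B\psi_B\ge1$ and $\sum_B|\psi_B(u)-\psi_B(v)|\le2k\,\tau(u,v)/r_0$. Normalizing to $\chi_B=\psi_B/\sum_{B'}\psi_{B'}$ at most doubles this bound. For a shortest-path metric, each partition and its functions take two runs of Dijkstra's algorithm. □

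## B. Analysis of Algorithm 1

### B.1. Proof of Lemma 7

By Lemma 5, the numbers $n(v)$ never increase. Hence $N$ never increases, and it takes at most $\lceil\log_2n\rceil+1$ values. While $N$ is constant, $A$ is nonempty and can only shrink. So some vertex has its rate raised in every round of such a phase, and the phase lasts at most $\lceil\log_{1+\delta}(\kappa_+/\kappa_-)\rceil$ rounds.

A set of diameter at most $r$ that contains an unfrozen $v$ has at most $n(v)\le N$ vertices. A frozen $v$ has $P(v,v)\ge K(v)/(K(v)+\deg v)\ge1-\delta/2$. Distinct frozen vertices are therefore at distance at least $1-\delta>r$, which settles the remaining case.

The balls of radius $r$ around the chosen points are disjoint, and each has more than $N/2$ vertices. So there are at most $2n/N$ cells. By maximality, each cell lies within distance $2r$ of its chosen point. □

### B.2. Proof of Lemma 8

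Let $U$ have the orthonormal columns $K^{1/2}\mathbf 1_C/\sqrt{K(C)}$. Then $\Pi=I_A-UU^\top$ is an orthogonal projection, and the difference in the lemma equals
$$\|\Pi K^{1/2}\Gamma d\|^2\le\|\Pi K^{1/2}\Gamma K^{1/2}\Pi\|\cdot d^\top\Gamma d.$$
We have $d^\top\Gamma d=\max_f(2\langle d,f\rangle-\mathcal E(f)-f^\top Kf)\le\mathcal R(d)$.

The symmetric matrix inside the norm is similar to $\Pi'P\Pi'$, where $\Pi'=K^{-1/2}\Pi K^{1/2}$. The operator $\Pi'$ subtracts the $K$-weighted mean on each cell and sets coordinates outside $A$ to zero. Its absolute row sums are at most $2$.

For $v\in C$, row $v$ of $\Pi'P$ is $P_v$ minus an average of the rows $P_u$ with $u\in C$. Its $\ell_1$ norm is at most $4r$, and the rows outside $A$ vanish. Thus $\Pi'P\Pi'$ has absolute row sums, and hence spectral radius, at most $8r$. □

### B.3. Proof of Lemma 9

**The pieces.** Write $h_C=P\mathbf 1_C$, so that $\sum_Ch_C\le\mathbf 1$. For $i\ge1$, let $\theta_i=2^{-i}$ and
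$$h_{C,i}=\min\{\theta_i,(h_C-\theta_i)_+\}.$$
Then $\sum_ih_{C,i}=h_C$. Discard the layers with $2\theta_i\le\min h_C$, which are constant. Polynomially many layers remain, since the entries of $P$ have polynomial bit length (we may take $1/\delta$ to be an integer).

Apply Lemma 10 to $\tau$ and $r$, and let $\lambda=O(\log^2n/r)=O(\Lambda^4/\delta)$ be the resulting Lipschitz constant. For $a=(B,C,i)$, define
$$g_a=\chi_B\,h_{C,i},\qquad \theta_a=\theta_i,\qquad S_a=\mathrm{supp}\,g_a.$$
Omit the zero pieces, and write $a\in C$ if $a$ has cell $C$. Then $\sum_{a\in C}g_a$ differs from $h_C$ by a constant, and $|S_a|\le N$ by Lemma 7.

**Four estimates.** We claim that, for some $\beta=O(\lambda^2\Lambda)=O(\Lambda^9/\delta^2)$,
$$\sum_a\frac{w_e(g_a(u)-g_a(v))^2}{\theta_a}\le\beta\,m_e\quad\text{for each edge }e=uv,\tag{1}$$
$$\sum_{a\in C}\frac{\mathcal E(g_a)}{\theta_a}\le\beta K(C)\quad\text{for each cell }C,\tag{2}$$
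$$\sum_{a\in C}\theta_a\,m(S_a)\le\beta K(C)\quad\text{for each cell }C,\tag{3}$$
$$\sum_a\theta_a|S_a|\le\beta n.\tag{4}$$

First, Lemma 6(b) and the symmetry of $\Gamma$ give
$$\langle m,h_C\rangle=\langle\Gamma m,K\mathbf 1_C\rangle\le K(C)\ln n.\tag{5}$$
Each vertex $v$ lies in at most $k$ sets $B$, and the $\theta_i$ below $h_C(v)$ sum to at most $2h_C(v)$. Thus $\sum_{a\in C:\,v\in S_a}\theta_a\le2k\,h_C(v)$. This proves (4), and together with (5) it proves (3).

Next fix $e=uv$ and $C$. Let $J_i$ be the part of $[\theta_i,2\theta_i]$ lying between $h_C(u)$ and $h_C(v)$. Then $|h_{C,i}(u)-h_{C,i}(v)|=|J_i|$, and $|J_i|/\sqrt{\theta_i}\le\sqrt2\int_{J_i}t^{-1/2}dt$. It follows that
$$\sum_i\frac{|J_i|^2}{\theta_i}\le8\big(\sqrt{h_C(u)}-\sqrt{h_C(v)}\big)^2.$$
Also $\sum_ih_{C,i}(v)^2/\theta_i\le h_C(v)$, because $h_{C,i}\le\theta_i$. Now write
$$g_a(u)-g_a(v)=(\chi_B(u)-\chi_B(v))\,h_{C,i}(v)+\chi_B(u)\,(h_{C,i}(u)-h_{C,i}(v)).$$
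Square this, and use $\sum_B\chi_B(u)^2\le1$ and Lemma 6(a). We obtain
$$\sum_{a\in C}\frac{w_e(g_a(u)-g_a(v))^2}{\theta_a}\le8\lambda^2m_e\,h_C(v)+16w_e\big(\sqrt{h_C(u)}-\sqrt{h_C(v)}\big)^2.\tag{6}$$
By the triangle inequality in $\ell_2(C)$, the last square is at most $\sum_{z\in C}(\sqrt{P(u,z)}-\sqrt{P(v,z)})^2$. So summing (6) over cells proves (1). Summing (6) over edges proves (2), by (5), Lemma 6(c), and $\ln(K(V)/K(C))=O(\Lambda)$.

**Sampling.** Let $Q=c\beta\Lambda T_0/\delta$ for a large constant $c$. For $a\in C$, set
$$\pi_a=\min\Big\{1,\ Q\Big(\theta_a+\frac{\theta_a\,m(S_a)+\mathcal E(g_a)/\theta_a}{K(C)}\Big)\Big\}.$$
In the implementation these probabilities may be rounded up by a factor of at most two. Draw independent $\xi_a\sim\mathrm{Bernoulli}(\pi_a)$, and let
$$\hat y_C=\frac1{\sqrt{K(C)}}\sum_{a\in C}\frac{\xi_a}{\pi_a}\,g_a\ \ge0.$$

**Size.** By (2)–(4) and Lemma 7, the expected total support is at most
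$$\sum_a\pi_a|S_a|\le Q\beta n+Q\cdot N\cdot\frac{2n}N\cdot2\beta=5Q\beta n=O(n\delta^{-6}\Lambda^{21}).$$
The schedule was designed so that $N$ cancels here.

**Error.** Let $\mathbf e_C$ be the standard basis vector indexed by $C$. Since $L^{1/2}$ annihilates constants, the matrix with columns $L^{1/2}(\hat y_C-y_C)$ equals $\sum_aX_a$, where
$$X_a=\Big(\frac{\xi_a}{\pi_a}-1\Big)\frac{L^{1/2}g_a\,\mathbf e_C^\top}{\sqrt{K(C)}}.$$
These matrices are independent and have mean zero. Only those with $\pi_a<1$ can be nonzero, and we restrict to them.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Suppose the $X_a$ are independent mean-zero $n_1\times n_2$ matrices with $\|X_a\|\le b$. If $\|\sum\mathbb EX_a^\top X_a\|$ and $\|\sum\mathbb EX_aX_a^\top\|$ are both at most $\sigma^2$, then
$$\Pr\Big[\Big\|\sum_aX_a\Big\|\ge\eta\Big]\le(n_1+n_2)\exp\Big(-\frac{\eta^2}{2\sigma^2+2b\eta/3}\Big).$$

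*Individual terms.* Multiplying the bounds $\pi_a\ge Q\theta_a$ and $\pi_a\ge Q\,\mathcal E(g_a)/(\theta_aK(C))$ gives
$$\|X_a\|^2\le\frac{\mathcal E(g_a)}{\pi_a^2K(C)}\le\frac1{Q^2}.$$

*First variance.* The matrix $\sum\mathbb EX_a^\top X_a$ is diagonal. By $\pi_a\ge Q\theta_a$ and (2), its entry at $C$ is at most
$$\sum_{a\in C}\frac{\mathcal E(g_a)}{\pi_aK(C)}\le\frac\beta Q.$$

*Second variance.* Let $F$ have columns $g_a/\sqrt{\theta_am(S_a)}$. Since $\pi_aK(C)\ge Q\theta_am(S_a)$,
$$\sum\mathbb EX_aX_a^\top\preceq Q^{-1}L^{1/2}FF^\top L^{1/2}.$$
The function $g_a$ varies only on edges that meet $S_a$. For any $\alpha$, Cauchy–Schwarz on each edge and (1) give
$$\mathcal E(F\alpha)\le\sum_e\beta m_e\sum_{a:\,e\cap S_a\ne\emptyset}\frac{\alpha_a^2}{m(S_a)}\le\beta\|\alpha\|^2.$$
So the second variance is also at most $\beta/Q$.

Apply the inequality with $b=1/Q$, $\sigma^2=\beta/Q$ and $\eta^2=\delta/T_0$. The failure probability is at most $2ne^{-c\Lambda/3}\le1/(4T_0)$. Finally, every demand can be written as $d=L^{1/2}x$ with $\|x\|^2=\mathcal R(d)$. The norm bound therefore gives the claimed inequality for all demands. □

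## C. Proof of Theorem 4

**Levels.** Let $\mathrm{vol}=\sum_v\deg v$, $\zeta=1/(2n\sqrt{\mathrm{vol}})$ and $K_0(v)=\deg v$. Write $\Gamma_j,P_j,\tau_j$ for the objects associated with $K_j$. While $K_j(V)>1/n$, compute edge lengths satisfying
$$\max\{\tau_j(u,v),\zeta/2\}\le\ell_j(uv)\le2\tau_j(u,v)+\zeta,$$
and set
$$K_{j+1}(v)=\frac1{68\ln n}\sum_{e\ni v}w_e\,\ell_j(e)^2.$$
Let $J$ be the first index with $K_J(V)\le1/n$.

To compute the lengths, apply $P_j$ to $O(\log n)$ vectors of independent standard Cauchy variables. The difference of the outputs at $u$ and $v$ is Cauchy with scale $\tau_j(u,v)$. With high probability, the median absolute difference is within a factor $1\pm\frac14$ of this scale on every edge (Indyk, 2006). Take $\ell_j$ to be $\frac43$ times the median, plus $\zeta/2$.

Additive error $\zeta/4$ in the medians is enough. The entries and condition number of $L+K_j$ are polynomial in $nW$, and so are the Cauchy variables with high probability. Symmetric diagonally dominant systems can be solved to inverse-polynomial accuracy in nearly-linear time (Spielman & Teng, 2014). So each level takes nearly-linear time.

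**Relations between levels.** Fix $j<J$. The entry $\Gamma_j(v,v)$ is the effective resistance from $v$ to a ground vertex joined to each $x$ with conductance $K_j(x)$. It is at most $n+n/K_j(V)\le2n^2$, so all entries of $\Gamma_j$ are at most $2n^2$. Lemma 6(a) gives $w_e\ell_j(e)^2\le32m_e+2\zeta^2w_e$. By Lemma 6(b),
$$\Gamma_jK_{j+1}\mathbf 1\le\frac{32\ln n+1}{68\ln n}\,\mathbf 1\le\tfrac12\mathbf 1.\tag{7}$$
Taking the inner product with $K_j\mathbf 1$ gives $K_{j+1}(V)\le K_j(V)/2$. Hence $J=O(\log(nW))$.

The resolvent identity gives $\Gamma_j\le\Gamma_{j+1}+\Gamma_jK_{j+1}\Gamma_{j+1}$ entrywise. With (7), this yields $\Gamma_jK_{j+2}\mathbf 1\le\frac34\mathbf 1$ when $j+2\le J$. Setting $K_i=0$ for $i>J$, we conclude that
$$\Gamma_jK_i\mathbf 1\le\mathbf 1\qquad(0\le j<J,\ \ j\le i\le j+2).\tag{8}$$

**Clusters.** For $0\le j<J$, apply Lemma 10 with $r=1/2$ to the shortest-path metric of $\ell_j$, obtaining a family $\mathcal B_j$. Let $\mathcal B_{-1}$ consist of the singletons and let $\mathcal B_J=\{V\}$, with indicator functions as $\chi_B$. The clusters are the nonconstant products
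$$\varphi_{BB'}=\chi_B\chi_{B'}\qquad(B\in\mathcal B_{j-1},\ B'\in\mathcal B_j,\ 0\le j\le J),$$
with weights $1/\mathcal E(\varphi_{BB'})$. Each vertex has at most $s=O(J\log^2n)$ memberships, and everything is computed in nearly-linear time.

At most $2s$ clusters vary on any edge. Cauchy–Schwarz therefore gives $\mathcal E(Z\alpha)\le2s\|\alpha\|^2$, and so $\mathcal R_{\mathcal C}\le2s\,\mathcal R$.

**The reverse inequality.** Fix $f$. We choose a number $t_B$ for every set $B$. For $B\in\mathcal B_{-1}\cup\mathcal B_J$, it is the value of $f$ at some vertex of $B$. For $B\in\mathcal B_j$ with $0\le j<J$, it is a median of $f$ under $P_j(v_B,\cdot)$, for some $v_B\in B$. Define
$$D_j(v)=\max\{(f(v)-t_B)^2:v\in B\in\mathcal B_j\}.$$

For $0\le j<J$ and $v\in B\in\mathcal B_j$, the rows of $P_j$ at $v$ and $v_B$ are within total variation distance $1/4$. So $P_j(v,\cdot)$ gives probability at least $1/4$ to each of the sets $\{f\le t_B\}$ and $\{f\ge t_B\}$. Hence
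$$D_j(v)\le4\sum_zP_j(v,z)(f(v)-f(z))^2.$$
By (8) and Lemma 6(d),
$$\sum_vK_i(v)D_j(v)\le8\,\mathcal E(f)\qquad(j\le i\le j+2).\tag{9}$$
This also holds for $j=J$, because $D_J\le n\mathcal E(f)$ and $K_J(V)\le1/n$. Moreover, $D_{-1}=0$.

Telescoping the functions $\sum_{B\in\mathcal B_j}t_B\chi_B$ gives
$$f-t_V=\sum_{j=0}^J\ \sum_{B\in\mathcal B_{j-1},\,B'\in\mathcal B_j}(t_B-t_{B'})\,\varphi_{BB'}.\tag{10}$$
Put $\ell_{-1}=1$ and $\ell_J=0$. For fixed $j$ and $e=uv$, Lemma 10 gives
$$\sum_{B,B'}(\varphi_{BB'}(u)-\varphi_{BB'}(v))^2\le O(\log^4n)\big(\ell_{j-1}(e)^2+\ell_j(e)^2\big).$$
If $\varphi_{BB'}$ varies on $e$, then some endpoint $x$ of $e$ lies in $B\cap B'$, and $(t_B-t_{B'})^2\le2D_{j-1}(x)+2D_j(x)$. Summing over edges and applying (9),
$$\sum_{B,B'}(t_B-t_{B'})^2\mathcal E(\varphi_{BB'})\le O(\log^5n)\sum_x(K_j+K_{j+1})(x)\,(D_{j-1}+D_j)(x)\le O(\log^5n)\,\mathcal E(f).$$
By (10) and Cauchy–Schwarz, every demand satisfies $\langle d,f\rangle^2\le O(J\log^5n)\,\mathcal E(f)\,\mathcal R_{\mathcal C}(d)$. Taking $f=L^+d$ gives $\mathcal R\le O(J\log^5n)\,\mathcal R_{\mathcal C}$. The distortion is therefore $O(J^2\log^7n)$. □

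## D. Proof of Proposition 1

Rescale so that $\mathcal R/D\le\mathcal R_{\mathcal C}\le\mathcal R$. Lemma 1 gives $\mathcal E(Z\alpha)\le\|\alpha\|^2$ for all $\alpha$, and $\mathcal E_{\mathcal C}\le D\,\mathcal E$.

**Part 1.** A nonconstant 0/1 function has energy at least $1$, so its weight is at most $1$. The first and last thirds of the path contain vertices $u$ and $v$ with $O(s)$ memberships each. For $d=\mathbf 1_u-\mathbf 1_v$, we get $\mathcal R_{\mathcal C}(d)=O(s)$, while $\mathcal R(d)=\Omega(n)$.

**Part 2.** Let $q=\sqrt n$. Add $V$ and the singletons to the laminar family of supports, and take a minimal member $Y$ with $|Y|>2n/3$. Some union $X$ of its children has size in $[n/3,2n/3]$. At most $3s/2$ clusters have supports containing $Y$; call these *large*. Every other support lies inside $X$ or is disjoint from it.

Call a row or column *mixed* if it meets both $X$ and its complement. At least $q/3$ rows or at least $q/3$ columns are mixed. Otherwise all unmixed rows would lie on the same side, since they meet an unmixed column, and that side would have more than $2n/3$ vertices. By symmetry, assume that $M\ge q/3$ rows are mixed.

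Let $b=\lfloor3s/2\rfloor+1$. We may assume $b<M$, since otherwise $s=\Omega(q)$ and the claim follows from $D\ge1$. Let $F$ range over the span of the lowest $b+1$ Laplacian eigenvectors of the path on $M$ vertices. Give $f$ the value $F(t)$ on the $t$-th mixed row and on the unmixed rows that follow it. Rows before the first mixed row get the value $F(1)$. Then
$$\mathcal E(f)\le q\,(\pi b/M)^2\|F\|^2,\qquad \mathcal E(f\mathbf 1_X)\ge\|F\|^2.$$
The second inequality holds because each mixed row contains an edge leaving $X$.

Write $f=Z\alpha+c\mathbf 1$ with $\|\alpha\|$ minimal. Both $\alpha$ and $c$ depend linearly on $F$. Requiring $c=0$, and $\alpha_i=0$ for the large clusters, imposes at most $b$ linear conditions. So some $F\ne0$ satisfies them.

For this $F$, we have $f\mathbf 1_X=Z\alpha'$, where $\alpha'$ keeps only the coordinates of clusters inside $X$. Hence
$$\|F\|^2\le\mathcal E(Z\alpha')\le\|\alpha\|^2\le D\,\mathcal E(f)\le Dq\,(\pi b/M)^2\|F\|^2.$$
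This gives $D\ge q/(9\pi^2b^2)$. □
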